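\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\Pp}{\mathcal P}
\newcommand{\ddt}{\tfrac{d}{dt}}
\allowdisplaybreaks
\title{\LARGE\bf Disturbance Based Unified Control with Network-Independent Regret in Linearized Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrective control can replace preventive dispatch only if it removes overloads before they do damage. This paper gives a distributed frequency and congestion controller with a transient bound whose constants do not depend on the network. The model has linear swing dynamics with positive damping at every bus, DC flows, second order turbine-governors, known local parameters and hard control limits. Only neighbours, and buses on prescribed inter-area flows, communicate. The index is the accumulated squared frequency error, squared overload and control cost. For a contingency at an unknown time, it is at most $1+O(\eps)$ times the index of any centralized controller that knows the future, plus an additive term. This term is $O(\eps^{-2})$ times the sum of the squared size of the contingency and the squared peak state excursion of that controller. The bound holds on every network and horizon, whether or not the post-contingency problem is feasible. On networks with bounded degrees, bounded parameters and a slow mode, no causal controller can avoid the excursion term in the worst case. On an explicit family of networks, the original disturbance based scheme exceeds the bound by a factor proportional to the number of buses.
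\end{abstract}

\section{INTRODUCTION}
A power system is secure if, after a credible contingency, frequency recovers and no line stays overloaded long enough to trip. At present this is arranged in advance by (N-1) dispatch, whose cost is paid at all times. Unified Control \cite{ZMLB}, \cite{MZL} proposes to dispatch by the (N-0) standard and let a distributed controller restore frequency and relieve congestion after the event. Its disturbance based version \cite{Ol1}, \cite{KCBL}, \cite{KBD} is driven by a local estimate of the disturbance. It is intended for systems with low inertia and realistic turbines.

Such a proposal needs a bound on the transient. An overloaded line heats up, so convergence alone does not show that it survives. For plug-and-play operation the bound must also not deteriorate as buses are added. Khamisov, Bialek and Dymarsky \cite{KBD} observe fast relief of congestion on a 39-bus system, but their analysis is asymptotic, as are those of \cite{MZL}, \cite{WLL} and \cite{KMDL}.

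The quantitative results that we know of leave this question open. Input-output norms of saddle-point algorithms have been computed for problems without inequality constraints \cite{SPMD}. The controller of \cite{ZC} bounds transient frequencies but not line flows. Convergence rates in feedback optimization depend on global constants of the plant and the problem, and usually require separated time scales \cite{CDB}, \cite{HBHD}. An estimator removes the separation, but the rate is still governed by the slowest mode of the plant \cite{YS}. Closest in aim are \cite{SLQ} and \cite{XKQ}, which show that control based on a large enough neighbourhood is nearly as good as centralized control. They treat systems without hard control limits, and their constants depend on stabilizability and on the growth of the graph.

This paper modifies the scheme of \cite{KBD} and compares it with all clairvoyant centralized controllers. Let $J_T$ be the integral over $[0,T]$ of squared frequency deviation, squared physical overload and control cost. Let $X_T$ be the peak deviation of angles, flows and generator speeds. Mark the competitor's quantities by $\circ$. For a contingency of size $\Sigma$ and a tuning parameter $\eps\in(0,1]$, Theorem \ref{main} gives
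\[
\sqrt{J_T}\le(1+c\eps)\sqrt{J_T^\circ}+c\,\eps^{-1/2}X_T^\circ+c\,\Sigma .
\]
The model is linear, every bus has positive damping, and time is measured in units of a common bound on the local time constants. The constant $c$ is then absolute. It does not depend on the graph, the susceptances, the position of the controllable buses, the limits, the costs or the horizon. Inertia may be zero.

The competitor may act before the contingency, so the additive terms bound what is lost by correcting rather than preventing. Theorem \ref{lower} shows that, on networks with bounded degrees and parameters and a slow mode, every causal controller loses a term of order $X_T^\circ$ in the worst case. In this worst-case sense, local communication costs only a constant factor.

The disturbance estimate, the virtual angles and the clipped control are taken from \cite{KBD}. The proofs use passivity of primal-dual dynamics \cite{SPS}, the moving comparator argument of online optimization \cite{Z} and the perturbed energy of damped wave equations \cite{HZ}. The new element is an inertia-free copy of the network inside the controller. It is coupled so that the gap between planned and predicted flows is itself dissipated. This removes both the spectral gap and the Lagrange multipliers from the estimates.

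Section \ref{model} describes the model and the aims. Section \ref{idea} derives the control, and Section \ref{control} proves its properties. Large networks and lower bounds are treated in Section \ref{size}, and Section \ref{conc} concludes.

\section{The Power System Model}\label{model}
\subsection{Notations}
For $A\succeq0$ we write $\|x\|_A^2=x^\top Ax$. For a signal on $[0,T]$, the symbols $\|x\|_{A,1}$, $\|x\|_{A,2}$ and $\|x\|_{A,\infty}$ denote the $L^1$, $L^2$ and $L^\infty$ norms of $\|x(t)\|_A$. The vector of ones is $\one$. The letter $c$ denotes positive absolute constants, which may change from line to line.

Let $\Phi$ be the filter $(1+s)^{-2}$, that is, convolution with $\kappa(t)=te^{-t}$. We have $\kappa(0)=0$, and the $L^1$ and $L^2$ norms of $\kappa$ and $\dot\kappa$ are at most one. By Young's inequality, both $y=\Phi x$ and $y=\ddt\Phi x$ satisfy
\begin{equation}\label{young}
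\|y\|_{A,1},\ \|y\|_{A,2}\le\|x\|_{A,1},\qquad
\|y\|_{A,2},\ \|y\|_{A,\infty}\le\|x\|_{A,2}.
\end{equation}
A causal convolution with a probability measure is called \emph{averaging}; $\Phi$ is an example. An averaging filter $\Psi$ preserves every closed convex set containing $0$. By Jensen's inequality,
\begin{equation}\label{jensen}
\int_0^TF(\Psi x)\,dt\le\int_0^TF(x)\,dt\quad\text{for convex }F\ge0\text{ with }F(0)=0 .
\end{equation}

\subsection{Model description}
The network is a connected graph with $n$ buses and incidence matrix $C$. As in \cite{KBD}, all variables are deviations from the last dispatch, and
\begin{subequations}\label{plant}
\begin{align}
\dot\theta&=\omega,\qquad p=BC^\top\theta,\label{pl1}\\
M\dot\omega&=-D\omega-Cp+p^M+p^D,\label{pl2}\\
T^M\dot p^M&=-p^M+\alpha,\qquad T^G\dot\alpha=-\alpha+p^C.\label{pl3}
\end{align}
\end{subequations}
The symbols are as follows.
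\begin{itemize}
\item $\theta$, $\omega$ and $p$ are angles, frequencies and line flows.
\item $p^M$, $\alpha$, $p^C$ and $p^D$ are mechanical powers, valve positions, controls and disturbances.
\item $B$ and $D$ are diagonal, with susceptances $b_j>0$ and dampings $d_i>0$.
\item $M$, $T^M$ and $T^G$ are diagonal and nonnegative, with zero entries at load buses.
\end{itemize}
We take as the unit of time any positive upper bound on all $2M_i/d_i$, $T_i^M$ and $T_i^G$. In this unit,
\begin{equation}\label{unit}
M\preceq D/2,\qquad T^M,\ T^G\preceq I,
\end{equation}
and we put $L=CBC^\top$ and $H=D+L$.

Control limits form a bounded box $\U=\{\underline p^C\le p^C\le\overline p^C\}$. Both limits are zero at a bus without control. Line limits, which may be infinite, and inter-area constraints form the set
\[
\Pp=\{p:\ \underline p\le p\le\overline p,\ Sp=0\}.
\]
We assume $0\in\U$ and $0\in\Pp$, which means that the last dispatch is (N-0) feasible. Let $\Pi$ be the projection onto $\Pp$ in the norm $\|\cdot\|_{B^{-1}}$. The overload and its size are
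\[
e(p)=p-\Pi p,\qquad \rho(p)=\|e(p)\|_{B^{-1}} .
\]
The function $\rho$ is convex and $1$-Lipschitz in this norm, and $\rho^2$ has gradient $2B^{-1}e$.

The disturbance is a step function that vanishes for $t<0$. Its jumps $\Delta_1,\dots,\Delta_k$ in $[0,T]$ are the \emph{contingencies}, and
\[
\Sigma=\|\Delta_1\|_{H^{-1}}+\dots+\|\Delta_k\|_{H^{-1}}.
\]
This also covers the loss at $t=0$ of a line that is neither a bridge nor part of an inter-area flow. The line is deleted, and its former flow becomes a disturbance at its two ends.

\subsection{Control aims}
Given a diagonal cost matrix $W\succeq0$ with entries $w_i$, define
\begin{align*}
J_T&=\int_0^T\big(\|\omega\|_D^2+\rho(p)^2+\|p^C\|_W^2\big)dt,\\
X_T^2&=\max_{t\le T}\big(\|\theta\|_D^2+\|p\|_{B^{-1}}^2+\|\omega\|_M^2\big)
=\max_{t\le T}\big(\|\theta\|_H^2+\|\omega\|_M^2\big).
\end{align*}
The first term of $X_T^2$ measures the time error. The other two are twice the transient energy.

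A \emph{competitor} is any measurable signal $v^\circ:[0,T]\to\U$, applied to (\ref{pl1})--(\ref{pl2}) from rest as $p^M=p^C=v^\circ$. It may be chosen with full knowledge of the network and of all future disturbances. The turbines (\ref{pl3}) are averaging filters. Hence any control acting through them is matched by a competitor with the same trajectory and no larger cost.

The controller should meet four aims.
\begin{enumerate}
\item Control limits hold at all times.
\item Frequency is restored whenever the reserve allows, even if line limits cannot be met.
\item $J_T$ is bounded in terms of every competitor, with constants independent of the network and of $T$.
\item Only neighbours, and buses on inter-area flows, communicate.
\end{enumerate}

\section{Idea of control}\label{idea}
\subsection{Virtual and physical flows}
The scheme of \cite{KBD} solves the dispatch problem with prices $u$ and virtual angles $\eta$, and imposes line limits on the virtual flows $\chi=BC^\top\eta$. Its core is $\dot\eta=-Lu$, $\dot u=L\eta-g$, where $g$ is the net injection. This system oscillates at the eigenvalues of $L$. On a large network the slow oscillations can be weakly damped. They then move the physical flows even on lines where the virtual flows are within limits (Theorem \ref{old}).

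\subsection{A copy of the network}
We add angles $\vartheta$ that follow the network equation without inertia, and feed them back:
\begin{equation}\label{core}
D\dot\vartheta=-L\vartheta+g,\qquad D\dot u=L\eta-g,\qquad D\dot\eta=-L(u+\eta-2\vartheta)-z.
\end{equation}
The input $z$ will carry the line limits. The price is now $\pi=u-\vartheta-\dot\vartheta$.

\begin{lem}\label{diss}
For an absolutely continuous signal $\xi$, let
\[
V=\|u-\xi\|_D^2+\|\eta-\xi\|_D^2+\|\vartheta-\xi\|_H^2 .
\]
Every solution of (\ref{core}) satisfies, almost everywhere,
\[
\tfrac12\dot V+\|\eta-\vartheta\|_L^2+\|\dot\vartheta\|_D^2+\pi^\top(g-L\xi)+(\eta-\xi)^\top z\le\sqrt{3V}\,\|\dot\xi\|_H .
\]
\end{lem}
\begin{proof}
Let tildes denote differences from $\xi$, and put $\gamma=g-L\xi$. Then
\[
D\dot\vartheta=-L\tilde\vartheta+\gamma,\qquad D\dot u=L\tilde\eta-\gamma,\qquad
D\dot\eta=-L(\tilde u+\tilde\eta-2\tilde\vartheta)-z .
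\]
Therefore
\begin{align*}
\tilde u^\top D\dot u+\tilde\eta^\top D\dot\eta+\tilde\vartheta^\top D\dot\vartheta
&=-\|\eta-\vartheta\|_L^2-(u-\vartheta)^\top\gamma-\tilde\eta^\top z,\\
\tilde\vartheta^\top L\dot\vartheta&=\dot\vartheta^\top\gamma-\|\dot\vartheta\|_D^2 .
\end{align*}
The left sides add up to $\frac12\dot V+(\tilde u+\tilde\eta)^\top D\dot\xi+\tilde\vartheta^\top H\dot\xi$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Control limits and line limits}
We choose the planned injection $v\in\U$ so that $\pi-\eps Wv$ lies in the normal cone of $\U$ at $v$. We also take $z=\eps Ce(\chi)$. By convexity, for all $v'\in\U$ and all $\xi$,
\begin{subequations}\label{cvx}
\begin{align}
2\pi^\top(v-v')&\ge\eps\big(\|v\|_W^2-\|v'\|_W^2\big),\label{cvx1}\\
2(\eta-\xi)^\top z&\ge\eps\big(\rho(\chi)^2-\rho(BC^\top\xi)^2\big).\label{cvx2}
\end{align}
\end{subequations}

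\subsection{Turbines}
Unequal lags distort the spatial pattern of a redispatch, and so create flows that were not planned. We therefore slow every bus down to the same response $\Phi$. For $0\le a\le1$ the filter
\begin{equation}\label{equal}
\frac{1+as}{1+s}=a+\frac{1-a}{1+s}
\end{equation}
is averaging, so this can be done within the control limits. A common filter commutes with the network equations. By (\ref{jensen}), it does not increase the accumulated overload.

\section{Control}\label{control}
Fix $\eps\in(0,1]$, and let $[\cdot]_\U$ denote clipping to $\U$. The controller is
\begin{subequations}\label{cnt}
\begin{align}
q&=M\dot\omega+D\omega+Cp-\Phi v,\label{c1}\\
D\dot\vartheta&=-L\vartheta+v+\Phi q,\label{c2}\\
D\dot u&=L\eta-v-\Phi q,\label{c3}\\
D\dot\eta&=-L(u+\eta-2\vartheta)-\eps Ce(\chi),\qquad\chi=BC^\top\eta,\label{c4}\\
v&=\big[(I+\eps DW)^{-1}\big(D(u-\vartheta)+L\vartheta-\Phi q\big)\big]_\U,\label{c5}\\
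p^C&=(I+T^Ms)(I+T^Gs)\Phi v.\label{c6}
\end{align}
\end{subequations}
Only $\Phi q$ is used, so $\omega$ need not be differentiated. The closed loop is a globally Lipschitz differential equation.

By (\ref{c2}), the argument of the clipping minus $v$ equals $(I+\eps DW)^{-1}D(\pi-\eps Wv)$. Thus (\ref{c5}) is the normal cone condition of Section \ref{idea}. From rest, (\ref{c6}) gives $p^M=\Phi v$, and hence $q=p^D$.

\begin{theorem}\label{main}
There is an absolute constant $c$ with the following property. Take any system of Section \ref{model}, any $\eps\in(0,1]$, any horizon $T$ and any competitor, and put
\[
\Theta^\circ=\min\big\{(k+1)X_T^\circ,\ \|\omega^\circ\|_{H,1}\big\}.
\]
The closed loop (\ref{plant}), (\ref{cnt}), started from rest, keeps $p^C$ in $\U$ and satisfies
\begin{subequations}\label{bound}
\begin{align}
\sqrt{J_T}&\le(1+c\eps)\sqrt{J_T^\circ}+c\,\eps^{-1/2}\Theta^\circ+c\,\Sigma,\label{b1}\\
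X_T&\le c\big(\sqrt{\eps J_T^\circ}+\Theta^\circ+\Sigma\big).\label{b2}
\end{align}
\end{subequations}
In particular, for one contingency and $\eps=1$,
\[
J_T+X_T^2\le c\big(J_T^\circ+(X_T^\circ)^2+\Sigma^2\big).
\]
\end{theorem}

\subsection{Performance proof}
We first estimate the swing equation. Let
\[
N(x)=\|x\|_{L,2}+\|\dot x\|_{D,2}+\|x\|_{H,\infty}+\|\dot x\|_{M,\infty}.
\]

\begin{lem}\label{swing}
Let $M\ddot x+D\dot x+Lx=g$ and $M\dot x(0)=0$.
\begin{enumerate}
\item[(a)] If $g=0$, then $N(x)\le c\|x(0)\|_H$.
\item[(b)] If $x(0)=0$ and $g=\dot h$ with $h(0)=0$, then $N(x)\le c(\|h\|_{D^{-1},2}+\|\dot h\|_{D^{-1},2})$.
\item[(c)] If $x(0)=0$ and $g=(1-\Phi^2)p^D$, then $N(x)\le c\Sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $E=\frac12\|x\|_H^2+\frac12\|\dot x\|_M^2+x^\top M\dot x$. By (\ref{unit}), $E$ lies between $1/7$ and $1$ times $\|x\|_H^2+\|\dot x\|_M^2$. Multiplying the equation by $x+\dot x$ gives
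\[
\dot E+\|x\|_L^2+\|\dot x\|_{D-M}^2=g^\top(x+\dot x).
\]
Hence $N(x)^2\le c\,(E(0)+\max_tF(t))$, where $F(t)=\int_0^tg^\top(x+\dot x)$. This proves (a).

In case (b), $F(t)=h(t)^\top x(t)+\int_0^t(\dot h-h)^\top\dot x$, and $\|h(t)\|^2_{D^{-1}}\le2\|h\|_{D^{-1},2}\|\dot h\|_{D^{-1},2}$. So $F\le cN(x)(\|h\|_{D^{-1},2}+\|\dot h\|_{D^{-1},2})$, which proves (b).

In case (c), by superposition it suffices to treat one jump $\Delta$ at $t=0$. Then $g=a(t)\Delta$, where $a(t)=e^{-t}(1+t+t^2/2+t^3/6)$ decreases from $1$ to $0$ and has integral $4$. Thus
\[
F(t)=g(t)^\top x(t)+\int_0^t(g-\dot g)^\top x\le6\|\Delta\|_{H^{-1}}N(x).\qedhere
\]
\end{proof}

A \emph{reference} is a pair of bounded measurable signals $(\hat\theta,\hat v)$ with $\hat v(t)\in\U$. It need not satisfy any equation. We associate with it
\begin{gather*}
\xi=\Phi\hat\theta,\qquad r=\Phi(\hat v+p^D-L\hat\theta),\\
\hat J=\int_0^T\big(\|\hat v\|_W^2+\rho(BC^\top\hat\theta)^2\big)dt,\qquad
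\hat\Theta=\|\dot\xi\|_{H,1}+\|r\|_{D^{-1},1}+\|r\|_{D^{-1},2}.
\end{gather*}

\begin{lem}\label{refl}
For every reference, (\ref{bound}) holds with $\hat J$ and $\hat\Theta$ in place of $J_T^\circ$ and $\Theta^\circ$.
\end{lem}
\begin{proof}
We begin with the controller. Apply Lemma \ref{diss} with $g=v+\Phi p^D$, so that $g-L\xi=v-\Phi\hat v+r$ and $V(0)=0$. Define
\begin{gather*}
Z(t)^2=\int_0^t\big(\|\eta-\vartheta\|_L^2+\|\dot\vartheta\|_D^2\big),\qquad
U(t)^2=\int_0^t\big(\|v\|_W^2+\rho(\chi)^2\big),\\
R^2=\max_{t\le T}\big(V+2Z^2+\eps U^2\big).
\end{gather*}
Use (\ref{cvx}) with $v'=\Phi\hat v\in\U$, together with
\[
|\pi^\top r|\le\big(\sqrt{2V}+\|\dot\vartheta\|_D\big)\|r\|_{D^{-1}}.
\]
Integrating and applying (\ref{jensen}) to the reference gives $R^2\le\eps\hat J+4R\hat\Theta$. Hence
\begin{equation}\label{Rb}
R\le\sqrt{\eps\hat J}+4\hat\Theta .
\end{equation}

We now pass to the physical system, and write $Z$ and $U$ for the values at $T$. Let $x=\theta-\Phi\vartheta$. Since $p^M=\Phi v$, equations (\ref{pl2}) and (\ref{c2}) give
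\begin{equation}\label{err}
M\ddot x+D\dot x+Lx=(1-\Phi^2)p^D-\ddt M\Phi\dot\vartheta .
\end{equation}
By Lemma \ref{swing}(b),(c) and (\ref{young}), $N(x)\le c(Z+\Sigma)$. Moreover,
\[
\omega=\Phi\dot\vartheta+\dot x,\qquad p=\Phi\chi+BC^\top\big(\Phi(\vartheta-\eta)+x\big).
\]
By (\ref{equal}), each $p_i^C$ is obtained from $v_i$ by an averaging filter. So $p^C\in\U$, and (\ref{jensen}) gives $\int_0^T(\|p^C\|_W^2+\rho(\Phi\chi)^2)\le U^2$. Since $\rho$ is $1$-Lipschitz, the Minkowski and Cauchy--Schwarz inequalities give
\[
\sqrt{J_T}\le U+2Z+N(x)\le U+cZ+c\Sigma\le(\eps^{-1}+c)^{1/2}R+c\Sigma .
\]
With (\ref{Rb}) this is (\ref{b1}).

Finally, $\|\Phi\vartheta\|_{H,\infty}\le R+\|\xi\|_{H,\infty}\le R+\hat\Theta$ and $\|\Phi\dot\vartheta\|_{M,\infty}\le Z$. So $X_T\le cR+\hat\Theta+c\Sigma$, which gives (\ref{b2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The competitor satisfies
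\begin{equation}\label{comp}
v^\circ+p^D-L\theta^\circ=\ddt(D\theta^\circ+M\omega^\circ).
\end{equation}
First take $(\theta^\circ,v^\circ)$ as the reference. Then $\hat J\le J_T^\circ$, $\dot\xi=\Phi\omega^\circ$ and $r=D\Phi\omega^\circ+\ddt\Phi M\omega^\circ$. By (\ref{young}), $\hat\Theta\le4\|\omega^\circ\|_{H,1}$.

Next split $[0,T]$ into at most $k+1$ intervals on which $p^D$ is constant. On each interval let $(\hat\theta,\hat v)$ be the mean of $(\theta^\circ,v^\circ)$. By convexity, $\hat v\in\U$ and $\hat J\le J_T^\circ$.

By (\ref{comp}), the norm $\|\hat v+p^D-L\hat\theta\|_{D^{-1},1}$ is the sum of the $D^{-1}$-norms of the increments of $D\theta^\circ+M\omega^\circ$ over these intervals. Each of them is at most $3X_T^\circ$. The signal $\dot\xi$ is a sum of shifts of $\kappa$ multiplied by the jumps of $\hat\theta$, each of $H$-norm at most $2X_T^\circ$. Therefore $\hat\Theta\le8(k+1)X_T^\circ$.

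Apply Lemma \ref{refl} to the better of the two references.
\end{proof}

For constant $p^D$, call $(\theta^*,v^*)$ \emph{balanced} if $v^*\in\U$ and $L\theta^*=v^*+p^D$. Call it \emph{feasible} if also $BC^\top\theta^*\in\Pp$.

\begin{cor}\label{feas}
For a single contingency at $t=0$ and any feasible pair,
\[
\sqrt{J_T}\le(1+c\eps)\sqrt T\,\|v^*\|_W+c\,\eps^{-1/2}\|\theta^*\|_H+c\|p^D\|_{H^{-1}} .
\]
\end{cor}
\begin{proof}
Use the pair as a constant reference. Then $r=0$, $\hat J=T\|v^*\|_W^2$ and $\hat\Theta\le\|\theta^*\|_H$.
\end{proof}
For $W=0$ and $\eps=1$, the squared overload accumulated over all time is therefore at most $c(\|\theta^*\|_H^2+\|p^D\|_{H^{-1}}^2)$. This bounds the short-term overload capacity that (N-0) dispatch requires. No margin of feasibility is needed.

\subsection{Stability proof}
\begin{theorem}\label{stab}
Let $W\succ0$ and let $p^D$ be constant. From every initial state, $p^C$, $p$ and $\omega$ converge.
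\begin{enumerate}
\item If a balanced pair exists, then $\omega\to0$, $p^C\to v^*$ and $p\to BC^\top\theta^*$, where $(\theta^*,v^*)$ minimizes $\|v\|_W^2+\rho(BC^\top\theta)^2$ over balanced pairs.
\item Otherwise all controls tend to the limits that oppose the imbalance.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct a solution of (\ref{c2})--(\ref{c5}) with $\Phi q=p^D$, of the form
\[
v=v^*,\qquad\eta=\theta^*,\qquad\vartheta=\theta^*+\beta t\one,\qquad u=\theta^*+\pi_0-\beta t\one .
\]
It must satisfy
\[
L\theta^*=v^*+p^D-\beta D\one,\qquad L\pi_0=-\eps Ce(BC^\top\theta^*),
\]
and $\pi_0-(2t+1)\beta\one-\eps Wv^*$ must be normal to $\U$ at $v^*$.

In the first case take $\beta=0$. The conditions are then the optimality conditions of the stated problem. A minimizer exists because $\U$ is compact, and multipliers exist because the constraints are polyhedral.

In the second case suppose $\one^\top(\overline p^C+p^D)<0$; the case of a surplus is symmetric. Take $v^*=\overline p^C$ and $\beta=\one^\top(v^*+p^D)/\one^\top D\one<0$. Both linear equations are solvable, and adding a large multiple of $\one$ to $\pi_0$ gives normality for all $t\ge0$.

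For an arbitrary initial state, the output of the estimator differs from $p^D$ by a signal $r$ that decays exponentially together with its derivative. Apply Lemma \ref{diss} with $\xi=0$ to the difference between the actual solution and the one just constructed. The map $e$ and the normal cone are monotone, so
\[
\tfrac12\dot V+\eps\|v-v^*\|_W^2\le\sqrt{2V}\|r\|_{D^{-1}}+\tfrac14\|r\|_{D^{-1}}^2 .
\]
Hence $V$ is bounded and $v-v^*\in L^2$. The states then have bounded derivatives, so $v$ is Lipschitz in time by (\ref{c5}). It follows that $v\to v^*$, and also $p^C,p^M\to v^*$. The swing equations are exponentially stable up to a common rotation of the angles. Thus $\omega\to\beta\one$ and $p\to BC^\top\theta^*$.
\end{proof}

Frequency therefore has priority, with no bounds on multipliers to tune. Let $(\theta^\sharp,v^\sharp)$ be a balanced pair of least overload. In the first case, the limiting value of $\rho^2$ exceeds the least one by at most $\|v^\sharp\|_W^2$, and $\|v^*\|_W\le\|v^\sharp\|_W$. Scaling $W$ down makes the excess as small as desired and does not change $c$.

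\subsection{Exact line limits}
The excess can also be removed by the proximal augmented Lagrangian of \cite{DKJ}. Add one state per line, and
\begin{equation}\label{int}
\text{replace }e(\chi)\text{ in (\ref{c4}) by }e(\chi+\mu),\qquad\dot\mu=e(\chi+\mu)-\mu .
\end{equation}

\begin{theorem}
With (\ref{int}), the bounds (\ref{bound}) hold with $\Theta^\circ+\sqrt\eps\int_0^T\rho(p^\circ)dt$ in place of $\Theta^\circ$, and Corollary \ref{feas} is unchanged. If $W\succ0$, $p^D$ is constant and a feasible pair exists, then $\omega\to0$, and $p^C$ and $p$ converge to the control and flows of the cheapest feasible pair.
\end{theorem}
\begin{proof}
Use the inner product defined by $B^{-1}$. The vector $\nu=e(\chi+\mu)=\mu+\dot\mu$ is normal to $\Pp$ at $y=\Pi(\chi+\mu)=\chi-\dot\mu$. In particular $\rho(\chi)\le\|\dot\mu\|$. For any $\chi'$,
\begin{align*}
2\langle\nu,\chi-\chi'\rangle&=2\langle\nu,\dot\mu\rangle+2\langle\nu,y-\Pi\chi'\rangle-2\langle\nu,e(\chi')\rangle\\
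&\ge\ddt\|\mu\|^2+\rho(\chi)^2-\rho(\chi')^2-2\|\mu\|\rho(\chi').
\end{align*}
Use this in place of (\ref{cvx2}), and add $\eps\|\mu\|^2$ to $V$. The bound on $R^2$ in Lemma \ref{refl} gains the term $2R\sqrt\eps\int_0^T\rho(BC^\top\xi)$. By convexity of $\rho$, the integral is at most $\int_0^T\rho(p^\circ)$ for both references of Theorem \ref{main}. It is zero for the reference of Corollary \ref{feas}.

The cheapest feasible pair has a multiplier $\mu^*$ that is normal to $\Pp$ at $\chi^*=BC^\top\theta^*$ and satisfies $L\pi_0=-\eps C\mu^*$. This gives an equilibrium. By monotonicity of the normal cone,
\[
2\langle\nu-\mu^*,\chi-\chi^*\rangle\ge2\langle\nu-\mu^*,\dot\mu\rangle\ge\ddt\|\mu-\mu^*\|^2 .
\]
The proof of Theorem \ref{stab} now applies to $V+\eps\|\mu-\mu^*\|^2$.
\end{proof}

\subsection{Disturbance estimation}
We return to (\ref{cnt}). Its performance bound survives errors in turbines and inertias that satisfy local conditions. Let the true turbine at bus $i$ have a stable proper rational transfer function $G_i$. The controller keeps the model $\tilde G_i=(1+T_i^Ms)^{-1}(1+T_i^Gs)^{-1}$. Let (\ref{c1}) use a diagonal matrix $\tilde M$ that vanishes wherever $M$ does. Put $\Gamma=1+2\max_iL_{ii}/d_i$, so that $H\preceq\Gamma D$.

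\begin{theorem}
There is an absolute constant $c_0>0$ with the following property. Suppose that $\delta\le c_0\sqrt{\eps/\Gamma}$ and that, for all $i$ and all real $\Omega$,
\[
|G_i(\mathrm j\Omega)-\tilde G_i(\mathrm j\Omega)|\le\delta\sqrt{w_id_i}\,\min\{1,|\Omega|\},\qquad|\tilde M_i-M_i|\le\delta d_i .
\]
Then (\ref{b1}) holds with its right side multiplied by $1+c\delta\sqrt{\Gamma/\eps}$.
\end{theorem}
\begin{proof}
Let $h_1=\int_0^t(p^M-\Phi v)$ and $h=h_1+(\tilde M-M)\omega$. Then $q=p^D+\dot h$. Since $\Phi v=\tilde Gp^C$, the assumptions and causality give
\[
\|h_1\|_{D^{-1},2}+\|\dot h_1\|_{D^{-1},2}+\|h\|_{D^{-1},2}\le4\delta\sqrt{J_T}.
\]
Two steps of Lemma \ref{refl} change.

First, $r$ gains the term $\dot y$, where $y=\Phi h$. From (\ref{c2}) and (\ref{c3}) we have $D(\dot u-\dot\vartheta)=L(\eta-\vartheta)-2D\dot\vartheta$. Integration by parts gives
\[
-\int_0^t\pi^\top\dot y=-(u-\vartheta)^\top y\big|_t+\int_0^t\big(L(\eta-\vartheta)-2D\dot\vartheta\big)^\top D^{-1}y+\int_0^t\dot\vartheta^\top\dot y .
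\]
By (\ref{young}), this is at most $cR\sqrt\Gamma\|h\|_{D^{-1},2}$.

Second, the right side of (\ref{err}) gains $\ddt(h_1-\Phi^2h)$. By Lemma \ref{swing}(b), this adds at most $c\delta\sqrt{J_T}$ to $N(x)$.

The right side of (\ref{b1}) thus grows by at most $c\delta\sqrt{\Gamma/\eps}\sqrt{J_T}$. For small $c_0$, this term can be moved to the left.
\end{proof}

\subsection{Communication constraints}
The controller (\ref{cnt}) has seven states per bus: $u_i$, $\eta_i$, $\vartheta_i$, and two for each of $\Phi q_i$ and $\Phi v_i$. Products with $C$, $C^\top$ and $L$ involve only neighbours. The projection $\Pi$ clips each line separately, except for the lines that appear in $S$, which are projected jointly. The only shared design data are $\eps$ and the unit of time. The gains do not grow with $n$, and the controller needs neither the horizon nor the time of the contingency.

\section{Results for large networks}\label{size}
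Call a network \emph{$\Lambda$-regular} if all degrees are at most $\Lambda$ and all $b_j$ and $d_i$ lie in $[1/\Lambda,\Lambda]$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $L\varphi=\lambda D\varphi$, with $D$-orthonormal eigenvectors $\varphi_i$. In this section $K$ denotes constants that depend only on $\Lambda$ and, in Theorem \ref{local}, on $r_0$.

\subsection{Contingencies with a local remedy}
A local redispatch can change flows and angles throughout the network, so $\|\theta^*\|_H$ may grow with $n$. On average over locations, the speed of recovery still has a bound independent of $n$.

\begin{theorem}\label{local}
Let the network be $\Lambda$-regular, with $\eps=1$ and $W\preceq wI$. Assign to each bus $o$ a contingency at $t=0$ that has a feasible pair. Suppose that $p^D$ and $v^*$ have entries in $[-1,1]$ and vanish beyond distance $r_0$ from $o$. Then the controller (\ref{cnt}) satisfies
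\[
\frac1n\sum_o\frac{J_T^{(o)}}T\le K\Big(w+\frac1{\sqrt T}\Big)\qquad\text{for all }T\ge1 .
\]
\end{theorem}
\begin{proof}
Fix $o$. The vector $g=v^*+p^D$ has zero sum. Routing it along a spanning tree of the ball around $o$ gives $g=Cy$, where $y$ is supported in the ball and $|y_j|\le K$. Hence $\|\theta^*\|_L\le\|y\|_{B^{-1}}\le K$.

Take the constant reference $\hat v=v^*$, $\hat\theta=(L+D/T)^{-1}g$. Then $r=\Phi D\hat\theta/T$, so
\[
\hat\Theta\le3\|\hat\theta\|_H,\qquad\hat J\le KwT+T\|\hat\theta-\theta^*\|_L^2 .
\]
Expansion in eigenvectors gives $\|\hat\theta\|_L\le\|\theta^*\|_L$ and
\[
\|\hat\theta\|_D^2+T\|\hat\theta-\theta^*\|_L^2=\sum_{i\ge1}\frac{(\varphi_i^\top g)^2}{\lambda_i(\lambda_i+1/T)}=:Q(g).
\]
By Lemma \ref{refl}, $J_T^{(o)}\le K(wT+1+Q(g))$.

Let $C_j$ be the columns of $C$. Then $Q(g)\le K\sum b_jQ(C_j)$, where the sum is over the lines of the ball. Each line lies in at most $K$ balls, and $\sum_jb_j(\varphi_i^\top C_j)^2=\lambda_i$. Therefore
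\begin{equation}\label{trace}
\sum_oQ(g^{(o)})\le K\sum_{i\ge1}\frac1{\lambda_i+1/T}.
\end{equation}

It remains to bound the eigenvalues. A depth-first walk around a spanning tree has $2n-1$ positions and uses each tree edge twice. Reading a vector along this walk maps it injectively to a function on a path. The Rayleigh quotient of that function is at most $2\Lambda^2$ times the original one. By the min-max principle,
\[
2\Lambda^2\lambda_i\ge4\sin^2\frac{\pi i}{2(2n-1)}\ge\frac{i^2}{n^2}.
\]
The right side of (\ref{trace}) is thus at most $Kn\int_0^\infty(x^2+1/T)^{-1}dx\le Kn\sqrt T$.
\end{proof}

\subsection{A lower bound for all causal controllers}
\begin{theorem}\label{lower}
For every $\Lambda$ there is $\lambda_*>0$ with the following property. Let a $\Lambda$-regular network have an eigenvalue $\lambda\in(0,\lambda_*]$, and let $W=0$. Then there are limits $\U$ and $\Pp$, times $t_0<T$, and two alternative contingencies at $t_0$ such that the following hold.
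\begin{enumerate}
\item Each contingency has a competitor with $X_T^\circ\le2$ and
\[
J_T^\circ+\Sigma^2+\|p^\circ\|_{B^{-1},\infty}^2+\|\omega^\circ\|_{M,\infty}^2\le K\lambda .
\]
\item Every causal controller has $\sqrt{J_T}\ge1/(8\Lambda)$ for one of the two, even if it is centralized and has no turbine lag.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\varphi$ be the eigenvector, with $\|\varphi\|_D=1$, and put $y=BC^\top\varphi$. Then $\|y\|_{B^{-1}}^2=\lambda$. The lines can be split into at most $2\Lambda$ matchings. So some matching $E'$ has
\[
\beta^2:=\sum_{j\in E'}y_j^2/b_j\ge\lambda/(2\Lambda).
\]
Let $\zeta=\sum_{j\in E'}(y_j/b_j)C_j$. Then $BC^\top\zeta=2y$ on $E'$, and $\|\zeta\|_H^2\le K\lambda$.

Impose $|p_j|\le|y_j|$ on $E'$ and no other flow constraints. Impose the control limits $|p_i^C|\le|(L\varphi)_i|$. The contingencies are the jumps $\sigma L\zeta$, $\sigma=\pm1$, so $\Sigma\le\|\zeta\|_L$. Put $T=t_0+1/(4\Lambda\lambda)$.

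For $t\ge t_0$, the response to a contingency alone is $\sigma(\zeta+x_\zeta)$, where $x_\zeta$ is the free motion from $-\zeta$ at time $t_0$. By Lemma \ref{swing}(a), $N(x_\zeta)\le K\sqrt\lambda$.

\emph{The competitor.} Take $v^\circ=-\sigma\min\{t/t_0,1\}L\varphi$. Since $\one^\top D\varphi=0$, the step response to $L\varphi$ tends to $\varphi$ exponentially. The response to $v^\circ$ is an average of shifted step responses. It therefore equals $-\sigma\min\{t/t_0,1\}\varphi$ up to an error whose norm $N$ tends to zero as $t_0\to\infty$.

Apart from this error and $x_\zeta$, the flows on $E'$ are $-\sigma(t/t_0)y$ before $t_0$ and $\sigma y$ afterwards. Both are within limits. The ramp itself contributes $1/t_0$ to the frequency term. For large $t_0$ and small $\lambda_*$, this proves the first claim.

\emph{A causal controller.} Its two runs agree before $t_0$. Afterwards their injections differ by a signal $g$ with $\|g\|_{D^{-1}}\le2\lambda$. The response $z$ to $g$ satisfies
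\[
\tfrac12\ddt\big(\|z\|_L^2+\|\dot z\|_M^2\big)=g^\top\dot z-\|\dot z\|_D^2\le\lambda^2 .
\]
So $\|z\|_L\le\beta$ on $[t_0,T]$.

On $E'$ the flows of the two runs differ by $4y+BC^\top(2x_\zeta+z)$. Two admissible flows differ there by at most $2\beta$ in norm. Hence
\[
\rho(p^+)+\rho(p^-)\ge\beta-2\|x_\zeta\|_L\quad\text{on }[t_0,T].
\]
Taking $L^2$ norms gives $\sqrt{J_T^+}+\sqrt{J_T^-}\ge1/(\sqrt8\Lambda)-K\sqrt\lambda$. For small $\lambda_*$ this is at least $1/(4\Lambda)$.
\end{proof}

An unweighted planar graph of degree at most $\Lambda$ has second Laplacian eigenvalue at most $8\Lambda/n$ \cite{ST}. The theorem therefore applies to all large $\Lambda$-regular planar networks, with $\lambda\to0$. On such networks no causal controller can reduce the coefficient of $X_T^\circ$ in (\ref{b1}) below $1/(16\Lambda)$ while the other constants stay bounded. Nor can the time error be dropped from $X_T^\circ$.

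\subsection{The original scheme}
\begin{theorem}\label{old}
There are $3$-regular networks in the above sense, with arbitrarily large $n$, and single contingencies for which a competitor has $J_\infty^\circ+(X_\infty^\circ)^2+\Sigma^2\le cn^3$, while the controller of \cite{KBD} has $J_\infty\ge n^4/c$. That controller is taken with exact disturbance estimates and with bounds on $u$ large enough to be inactive.
\end{theorem}
\begin{proof}
\emph{The network.} Join three paths of even length $l$ at a central bus, so that $n=3l+1$. Let $b_j=1$ and $M=T^M=T^G=0$. Let $d_i=2$ on the second leg and $d_i=1$ elsewhere. Only the tips of the first two legs are controllable, with $W=I$ and wide limits. The lines of the third leg have limits zero, and the others have none. At $t=0$, disturbances $+1$ and $-1$ appear at the midpoints of the first two legs.

There is a feasible pair with $v^*=0$ and $|\theta_i^*|\le l/2$. By Lemma \ref{swing}(a), the competitor $v^\circ=0$ satisfies the stated bound.

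\emph{The controller.} The equations of \cite{KBD} do not involve $D$. Their solution is antisymmetric on the first two legs and zero on the third, so the line multipliers stay zero. On the first leg,
\[
\dot\eta=-Au,\qquad\dot u=A\eta-u_l\mathbf e_l-\mathbf e_{l/2},\qquad p_l^C=u_l .
\]
Here $A$ is the Laplacian of the leg grounded at the centre, and $\mathbf e_i$ are unit vectors. The quantity $\|u\|^2+\|\eta-A^{-1}\mathbf e_{l/2}\|^2$ does not increase, so wide limits are never reached.

Mark Laplace transforms by checks. With $Y(s)=s(s^2+A^2)^{-1}$,
\[
\check u_l=-\frac{Y_{l/2,l}}{s(1+Y_{ll})},\qquad Y(\mathrm j\Omega)=\frac{\mathrm j}2\big((A-\Omega)^{-1}-(A+\Omega)^{-1}\big).
\]
For $i\le i'$ and $z=2\cosh\gamma-2$, the entries of $(A+z)^{-1}$ are
\begin{equation}\label{green}
g_{ii'}(z)=\frac{\sinh(i\gamma)\cosh((l+\frac12-i')\gamma)}{\sinh\gamma\,\cosh((l+\frac12)\gamma)}.
\end{equation}
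Let $x_0\in(\pi,3\pi/2)$ solve $\tan x=\tanh x$, and put $s=\mathrm jx^2/l^2$. For $a\in\{1/2,1\}$, uniformly in a complex neighbourhood of $x_0$,
\[
\frac{Y_{al,l}(s)}l\to\frac{\mathrm j}{2x}\Big(\frac{\sin ax}{\cos x}-\frac{\sinh ax}{\cosh x}\Big).
\]
At $x_0$ the limit has a simple zero for $a=1$ and is nonzero for $a=1/2$. Since $Y_{ll}/\mathrm j$ is real for real $x$, it has a real zero $x_l\to x_0$. By Cauchy's estimate, its derivative in $x$ is $O(l)$ near $x_0$. Thus, for large $l$,
\begin{equation}\label{window}
|\check u_l|\ge l^3/c\quad\text{for real }x\text{ with }|x-x_l|\le1/l .
\end{equation}

\emph{The physical flows.} Eliminating the legs gives the following equation for the central angle $\theta_0$:
\begin{multline*}
\big(s+3-2g_{11}(s)-g_{11}(2s)\big)\check\theta_0\\
=\big(g_{1l}(s)-g_{1l}(2s)\big)\check u_l+\big(g_{1,l/2}(s)-g_{1,l/2}(2s)\big)/s .
\end{multline*}
By (\ref{green}), in the window (\ref{window}) the factor on the left is $O(1/l)$ and the last term is $O(l^2)$. Also $g_{1l}(ds)\to1/\cosh\sqrt{\mathrm jdx_0^2}$ for $d=1,2$. The function
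\[
|\cosh\sqrt{\mathrm jy}|^2=\big(\cosh\sqrt{2y}+\cos\sqrt{2y}\big)/2
\]
increases strictly from $1$ for $y\ge0$. So the two limits are different and have modulus below one. It follows that $|\check\theta_0|\ge l^4/c$.

The angle difference along the third leg has transform $(1-g_{1l}(s))\check\theta_0$, whose modulus is also at least $l^4/c$. By the Cauchy--Schwarz inequality, the squared moduli of the transforms of its $l$ line flows add up to at least $l^7/c$. The window has length at least $l^{-3}$ in frequency. Either $J_\infty=\infty$, or Plancherel's theorem gives $J_\infty\ge l^4/c$.
\end{proof}

On the same networks, the controller (\ref{cnt}) with $\eps=1$ has $J_\infty\le cn^3$ by Theorem \ref{main}.

\section{Conclusion}\label{conc}
In the linear model, a disturbance based controller with fixed local gains can be compared with every clairvoyant centralized controller, and the constants of the comparison are absolute. The bound covers infeasible contingencies and vanishing inertia, and it tolerates small local errors in turbines and inertias. On large planar networks with bounded degrees and parameters, its excursion term is unavoidable for any causal controller in the worst case.

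The results have three limitations. The bounds concern accumulated overload, not its value at each instant. The lower bound is a worst-case statement, so a centralized controller may do better on a particular contingency. The proofs require linear lossless flows and exactly known damping. Whether a network-independent bound holds without these last assumptions remains open.

\end{document}
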